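# The Exact Regret Exponent of Kernelized Pairwise Online Gradient Descent with Few Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernelized online pairwise learning is made scalable by two compressions: a buffer stands in for the history, and random Fourier features stand in for the kernel. AlQuabeh, Mukhoty and Gu (2023) reduce the variance of the buffer and state $O(\sqrt T)$ regret with $O(\sqrt T\log T)$ features. They suggest that $\log^2T$ features suffice when the kernel spectrum decays geometrically. We determine what the features cost when the buffer is perfect. For the Gaussian kernel on a ball of fixed dimension, $\exp((\log T)^\alpha)$ features with $0<\alpha<1$ give worst-case regret $T^{(2-\alpha)/(3-\alpha)+o(1)}$. Polylogarithmically many features give $T^{2/3+o(1)}$, once the power of the logarithm is large enough. The lower bound holds for the square AUC loss, i.i.d. data, zero buffer variance and every bounded step-size schedule. With a constant step size, $O(\sqrt T)$ regret becomes attainable at $T^{(\omega+o(1))/\log\log T}$ features, where $\omega=0.2784\ldots$ solves $\omega e^\omega=1/e$.

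## 1. Introduction

In pairwise learning the loss is charged to pairs of examples, as in AUC maximization and metric learning. In the online version, each new example is compared with all earlier ones, and a kernel model gains a support vector in every round. Both costs grow with the length $T$ of the stream.

AlQuabeh, Mukhoty and Gu (2023) treat the two costs together. Their algorithm, FPOGD, replaces the history by a stratified buffer and the kernel by $D$ random Fourier features (RFFs). Their Theorem 3 bounds the regret by

$$\frac M2T\|w^*\|_1^2\delta^2+\frac{\|\bar w^*\|^2}{2\eta}+\eta\sum_t\mathbb V(u_t).$$

Here $\delta$ is the kernel approximation error, $\|w^*\|_1$ is the coefficient norm of the best kernel model, $\bar w^*$ is the best feature model, and $\mathbb V(u_t)$ is the variance caused by the buffer. They conclude that $O(\sqrt T\log T)$ features give $O(\sqrt T)$ regret. Their Remark 4 and Appendix B.2 lower the count to $\log^2T$ under geometric eigenvalue decay.

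We ask how far $D$ can really be lowered. The answer is governed by the middle term, whose dependence on $D$ is not examined in that analysis. The largest of $D$ Gaussian frequencies has size about $\sqrt{2\log D}$. Higher frequencies of the target must be imitated by cancellation among low ones, which requires large weights. Gradient descent reaches large weights only if its step sizes have a large sum. On noisy data, that sum is paid for in regret.

**Table 1.** Regret for the Gaussian kernel. Our bounds are for fixed dimension and radius and zero buffer variance. The last two rows concern constant step sizes.

| Source | Features $D$ | Regret | Bound |
|---|---|---|---|
| AlQuabeh et al. (2023) | $\sqrt T\log T$ | $O(\sqrt T)$ | upper |
| Theorem 3 | a large power of $\log T$ | $T^{2/3+o(1)}$ | both |
| Theorem 3 | $\exp((\log T)^\alpha)$, $0<\alpha<1$ | $T^{\frac{2-\alpha}{3-\alpha}+o(1)}$ | both |
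| Theorem 4 | $T^{c/\log\log T}$, $c<\omega$ | $T^{1/2+\Omega(1/\log\log T)}$ | lower |
| Theorem 4 | $T^{c/\log\log T}$, $c>\omega$ | $O(\sqrt T)$ | upper |

The paper makes three contributions (Table 1).

- We find the exact regret exponent as a function of the number of features. The lower bound covers every bounded step-size schedule, and its optimal model is a multiple of a single section of the pairwise kernel.
- We locate the threshold for $O(\sqrt T)$ regret over $\ell_1$-bounded models, with the sharp constant $\omega$. The constant does not depend on the dimension or the radius.
- We show that $\log^2T$ features force regret $T^{2/3-o(1)}$ at every constant step size, even under geometric eigenvalue decay and zero buffer variance.

Section 2 fixes the setting and Section 3 builds the hard instance. Section 4 states the regret bounds, Section 5 reviews related work, and Section 6 concludes. The proofs are in Appendix A.

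## 2. Problem Setting

Examples are $z=(x,y)$ with $x\in\mathcal X=\{x\in\mathbb R^d:\|x\|\le R\}$. The kernel is $G(x,x')=e^{-\|x-x'\|^2/2}$, with RKHS $\mathcal H$. Other bandwidths only change $R$. A scorer $f$ predicts $f(x)-f(x')$ on a pair, which corresponds to the pairwise kernel of AlQuabeh et al. (2023). The pair loss and the local loss are

$$\ell(f,z,z')=\phi_{y,y'}\big(f(x)-f(x')\big),\qquad L_t(f)=\frac1{t-1}\sum_{i<t}\ell(f,z_t,z_i).$$

Let $\gamma$ be the standard Gaussian measure. Frequencies $q_1,\dots,q_N\sim\gamma$ are drawn independently, once, before the stream starts. They define $D=2N$ features:

$$r(x)=N^{-1/2}\big(\cos q_i^\top x,\ \sin q_i^\top x\big)_{i\le N},\qquad f_w(x)=\langle w,r(x)\rangle .$$

We study FPOGD in the case $\mathbb V(u_t)=0$, which its stratified buffer is designed to approach:

$$w_1=0,\qquad w_t=w_{t-1}-\eta_t\nabla_wL_t(f_{w})\big|_{w=w_{t-1}}. \tag{1}$$

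A *schedule* is any sequence of step sizes $\eta_t\ge0$ bounded by a fixed constant. It may depend on $T$, the frequencies and the data distribution, but not on the realized stream.

### 2.1 Assumptions

**Assumption 1 (Loss).** Each $\phi_{y,y'}$ is convex, nonnegative and $M$-smooth, and $\phi_{y,y'}(0)\le1$.

Write $\|f\|_1\le B$ if $f=\sum_jc_j\big(G(\cdot,x_j)-G(\cdot,x_j')\big)$ with $\sum_j|c_j|\le B$. This is the norm $\|w^*\|_1$ of the introduction.

**Assumption 2 (Target).** The examples are i.i.d., and the risk $\mathcal E(f)=\mathbb E\,\ell(f,z,z')$ has a minimizer $f^*$ over $\mathcal H$ with $\|f^*\|_1\le B$.

The regret is

$$\mathcal R_T=\mathbb E\sum_{t=2}^T\big(L_t(f_{w_{t-1}})-L_t(f^*)\big),$$

where the expectation is over the stream. A lower bound on $\mathcal R_T$ also bounds the expected regret against the best model in hindsight.

Constants $C$ may depend on $d,R,M,B$ and the bound on the step sizes. The notation $\lesssim$ hides a factor $(\log T)^{O(1)}$. "With high probability" refers to the frequencies and means with probability tending to one as $T\to\infty$. Throughout, $n=\lceil\log T\rceil$.

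### 2.2 Preliminaries

**Regret and weight norm.** Our upper bounds rest on a standard estimate.

**Lemma 1.** Under Assumptions 1 and 2, let $\sup_{\mathcal X}|f_w-f^*|\le\delta$ and $\eta_t=\eta\in(0,1/(8M)]$. Then

$$\mathcal R_T\le\|w\|^2/\eta+8M\eta T+4MT\delta^2 .$$

The same bound holds without expectation on an arbitrary stream, if $f^*$ minimizes $\sum_tL_t$ over $\mathcal H$.

**The extrapolation exponent.** For $1\le\lambda\le k$ define

$$\Psi(k,\lambda)=\frac k2\log\frac{2k}{e\lambda}-\frac\lambda4 .$$

It will measure the logarithm of the weight norm needed to match $k$ Gaussian moments with frequencies of size at most $\Omega=\sqrt{2\lambda}$. For real $\theta$ and $u=\lambda e^{2\theta}/(2k)$, direct expansion gives

$$k\theta+\frac\lambda4(1+e^{-2\theta})-\lambda\cosh^2\theta=\Psi(k,\lambda)-\frac k2(u-1-\log u). \tag{2}$$

The ratio $\Psi(k,\nu k)/k$ depends only on $\nu$. It is strictly decreasing in $\nu$ and vanishes at $\nu=2\omega$.

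For fixed $\kappa>0$, let $k_\kappa$ be an even integer nearest to $\kappa\log T/\log\log T$. If $k=k_\kappa$ and $\lambda=(\log T)^{\alpha+o(1)}$ with $1\le\lambda\le k$, then

$$C^k=T^{o(1)},\qquad k^k,\ n^k=T^{\kappa+o(1)},\qquad \lambda^k=T^{\alpha\kappa+o(1)},\qquad e^{2\Psi(k,\lambda)}=T^{(1-\alpha)\kappa+o(1)}. \tag{3}$$

## 3. Proposed Construction

The construction has two parts: a simple AUC problem, and a linear test that separates its optimal scorer from every feature model of small norm.

### 3.1 The Hard Distribution

Identify a real number $x$ with the point $(x,0,\dots,0)$. Put $a=R/2$ and $h=a/n$. Under the distribution $\mathcal P_T$, the input $x$ is uniform on the grid $\{jh:|j|\le2n\}$. The label $y\in\{\pm1\}$ has

$$\mathbb E[y\mid x]=g(x):=\tfrac14\big(G(x,a)-G(x,-a)\big).$$

The loss is the square AUC loss

$$\ell(f,z,z')=\tfrac12\mathbf 1\{y\ne y'\}\big(f(x)-f(x')-y\big)^2 .$$

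The function $g$ is odd and $|g|\le1/4$. So the classes are balanced, and each label has conditional probability at least $3/8$. The two class means of $f$ are $\mathbb Ef\pm\operatorname{Cov}(f,g)$, which gives

$$\mathcal E(f)=\tfrac14-\operatorname{Cov}(f,g)+\tfrac12\operatorname{Cov}(f,g)^2+\tfrac12\operatorname{Var}(f). \tag{4}$$

This is minimized by $f^*=g/(1+\operatorname{Var}g)$. Assumptions 1 and 2 therefore hold with $M=1$ and $B=1/4$.

The distribution has only $8n+2$ atoms. A stratified buffer with one stratum per atom stores $O(\log T)$ examples and computes (1) exactly. The inputs also lie on a bounded segment, where the eigenvalues of the Gaussian kernel decay at least geometrically.

### 3.2 The Test Functional

Let $k$ be even, with $1\le\lambda\le k\le n$ and $\Omega=\sqrt{2\lambda}$. Let $\operatorname{Ch}_j$ be the Chebyshev polynomial of the first kind of degree $j$. Define the even polynomial

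$$p(t)=e^{\lambda/4}\sum_{j=0}^k\frac{(\lambda/4)^j}{j!}\operatorname{Ch}_{|k-2j|}(t/\Omega).$$

With $\tilde q=\sin(hq)/h$, define coefficients $\beta_j$ and a functional $\Lambda$ by

$$\hat\beta(q)=\sum_{|j|\le2n}\beta_je^{\mathrm iqjh}:=\mathrm i\sin(aq)\,p(\tilde q),\qquad \Lambda(f)=\sum_{|j|\le 2n}\beta_jf(jh).$$

This is well defined because $\sin(aq)p(\tilde q)$ is a trigonometric polynomial in $hq$ of degree at most $n+k$. The $\beta_j$ are real because $\hat\beta(-q)=\overline{\hat\beta(q)}$, and they sum to $\hat\beta(0)=0$.

**Lemma 2.** Suppose also that $\lambda\ge\log(nN)$ and $T$ is large. Then:

1. $\sum_j|\beta_j|\le(Cn/\sqrt\lambda)^k$.
2. $\Lambda(f^*)\ge e^{\Psi(k,\lambda)-C\sqrt k}-C$.
3. With probability at least $1-3/n$, we have $|\Lambda(f_w)|\le2n\|w\|$ for all $w$.

## 4. Regret Analysis

We state the two main theorems first, followed by the two estimates behind them.

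**Theorem 3 (Regret exponent).** Let $0\le\alpha<1$, $\rho=\frac{2-\alpha}{3-\alpha}$ and $\varepsilon>0$. Suppose $\log N=(\log T)^{\alpha+o(1)}$ and $N\ge(\log T)^{2d+2}$. With high probability:

- **(a)** The step size $\eta=T^{\rho-1}$ gives $\mathcal R_T\le T^{\rho+\varepsilon}$ on every problem satisfying Assumptions 1 and 2.
- **(b)** On $\mathcal P_T$, every schedule has $\mathcal R_T\ge T^{\rho-\varepsilon}$.

For constant step sizes, (b) holds whenever $\log N\le(\log T)^{\alpha+o(1)}$, with no lower bound on $N$.

**Theorem 4 (Threshold).** Let $\omega e^\omega=1/e$ and fix $c>0$. With high probability:

- **(a)** If $c>\omega$ and $N\ge T^{c/\log\log T}$, then $\eta=T^{-1/2}$ gives $\mathcal R_T=O(\sqrt T)$ on every problem satisfying Assumptions 1 and 2.
- **(b)** If $c<\omega$ and $N\le T^{c/\log\log T}$, then on $\mathcal P_T$ every constant step size has $\mathcal R_T\ge T^{1/2+c'/\log\log T}$, where $c'>0$ depends only on $c$.

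**Remark.** The lower bounds for constant step sizes use only that each $q_i$ has law $\gamma$. Orthogonal, antithetic or stratified couplings of the frequencies therefore cannot improve them. By Lemma 1, the upper bounds also hold on arbitrary streams whose best model in hindsight has $\|f^*\|_1\le B$.

### 4.1 Regret in the Approximated Space

The next theorem is a converse to Lemma 1. It says that the iteration (1) has small regret only if no test separates $f^*$ from the feature models of small norm.

**Theorem 5.** With high probability the following holds on $\mathcal P_T$ for every schedule. The quantity

$$S=1+2\sum_{t=1}^{T-1}\mathbb E\big[\mathcal E(f_{w_t})-\mathcal E(f^*)\big]$$

satisfies $\mathcal R_T\ge S/12-(\log T)^{O(1)}$.

Let $\Lambda(f)=\sum_{|j|\le2n}\beta_jf(jh)$ be any functional with $\sum_j\beta_j=0$, $\sum_j|\beta_j|\le U$, and $|\Lambda(f_w)|\le2n\|w\|$ for all $w$. Then for every $w$, with $\delta=\sup_{\mathcal X}|f_w-f^*|$,

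$$|\Lambda(f^*)|\lesssim U\sqrt{S/T}+1+\|w\|+\delta\sqrt S. \tag{5}$$

If the step size is constant, then also

$$|\Lambda(f^*)|\lesssim U\sqrt{S/T}+S/\sqrt T. \tag{6}$$

### 4.2 Cost of the RFF Approximation

The exponent $\Psi$ of Lemma 2 is matched by an approximation result.

**Theorem 6.** Let $k$ be an integer, $1\le\lambda\le k$ and $N\ge k^{2d+1}e^\lambda$. With probability at least $1-(k+1)^de^{-k/C}$, every $f$ with $\|f\|_1\le B$ admits a vector $w$ with

$$\|w\|\le C\big(1+k^{2d}e^{\Psi(k,\lambda)}\big),\qquad\sup_{\mathcal X}|f_w-f|\le C^kk^{-k/2}.$$

**Remark.** Take $k=k_2$ and $\lambda=1$. Then $(\log T)^{2d+2}$ frequencies already give $T\delta^2\to0$. So the features in Theorem 3 represent the optimal scorer almost exactly. The lower bound comes from the cost of reaching that representation by gradient steps.

## 5. Related Work

Finite buffers for pairwise losses were studied by Zhao et al. (2011) and Kar et al. (2013), and stratified buffers by AlQuabeh et al. (2023). The pairwise kernel appears in Ying and Zhou (2016). Our results concern the limit that remains after the buffer error has been removed. They use none of the theorems of these papers.

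RFFs are due to Rahimi and Recht (2007), and Lu et al. (2016) combined them with online gradient descent. With $T$ examples, about $\sqrt T\log T$ features preserve the basic statistical rate, both for ridge regression (Rudi and Rosasco, 2017) and for stochastic gradient descent (Carratino et al., 2018). Li (2022) obtains smaller powers of $T$ under further conditions. The polylogarithmic counts of Bach (2017) and Li et al. (2019) use leverage-weighted features. Theorem 3 shows that these counts do not carry over to gradient descent on equally weighted features.

The closest lower bound is that of Avron et al. (2017), who also exploit the undersampling of high frequencies. It concerns two-sided spectral approximation of the kernel matrix on a domain that grows with the sample size, whereas ours concerns regret on a fixed domain. The closest approximation results are those of Ming and Yu. They prove super-exponential approximation and exponential ill-conditioning in one dimension (2025), and control coefficient norms in several dimensions under leverage-score sampling (2026). Here we need matching bounds on the weight norm under plain sampling, together with a way to turn them into regret.

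Several of our tools are classical. Lemma 1 follows the self-bounding argument of Srebro et al. (2010). The sampling step of Theorem 6 follows Cohen et al. (2013). Its extrapolation step is a weighted Bernstein–Walsh inequality, and $p$ is modeled on the corresponding extremal polynomials (Saff and Totik, 1997). Tracking gradient descent along eigenvectors is standard for least squares (see Zou et al., 2021). Theorem 5 adapts that idea to arbitrary schedules and to gradients that reuse the whole history.

## 6. Conclusion

In fixed dimension, the $\sqrt T\log T$ features of zero-variance FPOGD can be reduced to $T^{(\omega+o(1))/\log\log T}$, and no further, if a constant step size is to keep $O(\sqrt T)$ regret. Below this scale the regret exponent rises continuously from $1/2$ to $2/3$.

The bounds are asymptotic, with constants that depend on $d$ and $R$. The upper bounds assume exact local gradients. The lower bounds concern the update (1), so they leave room for preconditioning and for reweighted features.

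## Appendix A. Proofs

### A.1 Proof of Lemma 1

Since $\|r(x)-r(x')\|\le2$, the map $w\mapsto L_t(f_w)$ is convex, nonnegative and $4M$-smooth. Its squared gradient norm is therefore at most $8ML_t(f_w)$. The usual telescoping bound for gradient descent gives

$$\sum_t\big(L_t(f_{w_{t-1}})-L_t(f_w)\big)\le\frac{\|w\|^2}{2\eta}+4M\eta\sum_tL_t(f_{w_{t-1}}).$$

As $4M\eta\le1/2$, rearranging bounds the left side by $\|w\|^2/\eta+8M\eta\sum_tL_t(f_w)$.

The space $\mathcal H$ is dense in $C(\mathcal X)$ and $\mathcal E$ is continuous in the supremum norm. Hence $f^*$ minimizes $\mathcal E$ over $C(\mathcal X)$. The function $s\mapsto\mathcal E(f^*+s(f_w-f^*))$ is $4M\delta^2$-smooth and is minimized at $0$, so $\mathcal E(f_w)\le\mathcal E(f^*)+2M\delta^2$. Also $\mathcal E(f^*)\le\mathcal E(0)\le1$ and $\mathbb EL_t(f_w)=\mathcal E(f_w)$. Therefore

$$\mathcal R_T\le\|w\|^2/\eta+8M\eta T(1+2M\delta^2)+2MT\delta^2,$$

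which gives the claim. For an arbitrary stream, replace $\mathcal E$ by $\frac1{T-1}\sum_tL_t$. ∎

### A.2 Proof of Lemma 2

**The polynomial on $[-\Omega,\Omega]$.** For $t=\Omega\cos\varphi$,

$$p(t)=\operatorname{Re}\Big[e^{-\mathrm ik\varphi}e^{\lambda/4}\sum_{j\le k}\frac{(\lambda e^{2\mathrm i\varphi}/4)^j}{j!}\Big].$$

With the full series, the bracket has modulus $e^{\lambda(1+\cos2\varphi)/4}=e^{t^2/4}$. The omitted terms contribute at most $e^{\lambda/4}4^{-k}e^\lambda\le(e^{5/4}/4)^k\le1$. Thus

$$|p(t)|\le2e^{t^2/4}\qquad(|t|\le\Omega). \tag{7}$$

**The polynomial outside $[-\Omega,\Omega]$.** On $[\Omega,\infty)$, $p$ is positive and increasing, because its Chebyshev coefficients are nonnegative. Choose $\theta>0$ with $e^{2\theta}=2k/\lambda$, and let $t_0=\Omega\cosh\theta\le2\sqrt k$.

We have $\operatorname{Ch}_{|k-2j|}(\cosh\theta)\ge\frac12e^{(k-2j)\theta}$. Markov's inequality for a Poisson variable gives $\sum_{j\le k}b^j/j!\ge e^b/2$ for $0\le b\le k/2$. Taking $b=\lambda e^{-2\theta}/4$ and using (2) with $u=1$,

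$$p(t_0)\ge\tfrac14\exp\Big(k\theta+\frac\lambda4(1+e^{-2\theta})\Big)=\tfrac14e^{\Psi(k,\lambda)+t_0^2/2}. \tag{8}$$

**Part 1.** The sum of the absolute Fourier coefficients is a submultiplicative norm. It equals $1$ for $\sin(aq)$ and $1/(h\Omega)$ for $\tilde q/\Omega$. The Chebyshev recurrence bounds it by $(1+2/(h\Omega))^j$ for $\operatorname{Ch}_j(\tilde q/\Omega)$. Hence

$$\sum_j|\beta_j|\le e^{\lambda/2}\big(1+2/(h\Omega)\big)^k\le(Cn/\sqrt\lambda)^k.$$

**Part 2.** On the line, $G(x,a)=\int e^{\mathrm iq(x-a)}d\gamma(q)$. Therefore

$$\Lambda(f^*)=\frac1{2(1+\operatorname{Var}g)}\int_{\mathbb R}\sin^2(aq)\,p(\tilde q)\,d\gamma(q).$$

Consider the interval $[t_0+1,\ t_0+1+\pi/a]$. There $\tilde q\ge q-h^2q^3/6\ge t_0$, because $h^2q^3=O(n^{-1/2})$. The Gaussian density on this interval is at least $e^{-t_0^2/2-C\sqrt k}$, and $\sin^2(aq)$ has Lebesgue integral $\pi/(2a)$. By (8), the interval contributes at least $e^{\Psi-C\sqrt k}$.

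Elsewhere, $p(\tilde q)\ge-2e^{q^2/4}$. This follows from (7), from $|\tilde q|\le|q|$, and from the positivity of $p$ outside $[-\Omega,\Omega]$. The rest of the integral is thus at least $-2\sqrt2$.

**Part 3.** Let $q_{i1}$ be the first coordinate of $q_i$. By Cauchy–Schwarz,

$$\Lambda(f_w)^2\le\|w\|^2\,\frac1N\sum_i|\hat\beta(q_{i1})|^2 .$$

All $|q_{i1}|$ are at most $\Omega$, except with probability $2Ne^{-\lambda}\le2/n$. In that case (7) gives $|\hat\beta(q_{i1})|^2\le4e^{q_{i1}^2/2}$.

The variable $e^{q_{i1}^2/2}\mathbf 1\{|q_{i1}|\le\Omega\}$ has mean at most $\Omega$. By Markov's inequality, its average over $i$ exceeds $n\Omega$ with probability at most $1/n$. Since $\Omega\le n$, the claim follows. Independence of the frequencies was not used. ∎

### A.3 Proof of Theorem 5

**Notation.** Let $E$ be the $4n$-dimensional space of functions on the grid modulo constants. Give it the Euclidean norm

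$$|e|^2=\mathbb E\big[\mathbf 1\{y\ne y'\}(e(x)-e(x'))^2\big]=\operatorname{Var}(e)+\operatorname{Cov}(e,g)^2 .$$

Then $\operatorname{Var}(e)\le|e|^2\le\frac{17}{16}\operatorname{Var}(e)$, and $|e|\le\max e-\min e\lesssim|e|$. In this inner product, expand

$$\ell(f^*+e,z,z')=\ell(f^*,z,z')+\langle b(z,z'),e\rangle+\tfrac12\langle e,H(z,z')e\rangle .$$

By (4), $\mathbb Eb=0$ and $\mathbb EH=I$. Also $|b|,\|H\|\lesssim1$. Let $b_t$ and $H_t$ be the averages of $b(z_t,z_i)$ and $H(z_t,z_i)$ over $i<t$.

A bar denotes conditional expectation given $z_1,\dots,z_{t-1}$. Both $\bar b_t$ and $\bar H_t-I$ are averages of $t-1$ i.i.d. centered terms. Using the Hilbert–Schmidt norm for the latter,

$$\mathbb E|\bar b_t|^2+\mathbb E\|\bar H_t-I\|^2\lesssim1/t. \tag{9}$$

Let $\Phi$ be the map $w\mapsto f_w\in E$ and put $A=\Phi\Phi^*$, so that $\|A\|\le4$. The error $e_t=f_{w_t}-f^*$ satisfies

$$e_1=-f^*,\qquad e_t=e_{t-1}-\eta_tA(b_t+H_te_{t-1}). \tag{10}$$

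Write $s_t=\mathbb E|e_t|^2$. Then $S=1+\sum_{t=1}^{T-1}s_t$.

**The event on the frequencies.** We have $\|r(a)-r(0)\|^2=\frac4N\sum_i\sin^2(aq_{i1}/2)$. Each sine has absolute value at most $1/n$ with probability $O(1/n)$. By Markov's inequality, with probability $1-O(1/n)$ at least half of them exceed $1/n$ in absolute value.

On this event, apply $\Phi$ to the unit vector along $r(a)-r(0)$. The resulting function differs by at least $1/n$ between $a$ and $0$, so $\|A\|\gtrsim1$. This is the only event needed, and it does not use independence.

**Step 1: the regret controls $S$.** Each label has conditional probability at least $3/8$. Hence, for every history,

$$\langle e,\bar H_te\rangle\ge\tfrac38\operatorname{Var}(e)\ge\tfrac13|e|^2 .$$

It follows that

$$\mathcal R_T=\sum_{t=2}^T\mathbb E\big[\langle\bar b_t,e_{t-1}\rangle+\tfrac12\langle e_{t-1},\bar H_te_{t-1}\rangle\big]\ge\sum_{t=2}^T\Big(\frac{s_{t-1}}{12}-3\,\mathbb E|\bar b_t|^2\Big).$$

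With (9), this proves the first assertion.

**Step 2: the gradients are noisy.** Let $v$ be a unit top eigenvector of $A$. Let $z^\circ=(x^\circ,-1)$, where $x^\circ$ maximizes $v$ on the grid. Since $|f^*|\le1/4$,

$$\mathbb E_{z'}\langle b(z^\circ,z'),v\rangle=\mathbb E_{z'}\big[\mathbf 1\{y'=1\}(f^*(x^\circ)-f^*(x')+1)(v(x^\circ)-v(x'))\big]\ge\tfrac3{16}(\max v-\mathbb Ev).$$

The right side is $\gtrsim1$, because $\max v-\mathbb Ev\ge(\max v-\min v)/(4n+1)$. The atom $z^\circ$ has probability $\gtrsim1$. Conditioning on $z_t$ and applying Jensen's inequality gives

$$\mathbb E|Ab_t|^2\ge\|A\|^2\,\mathbb E\langle b_t,v\rangle^2\gtrsim1. \tag{11}$$

**Step 3: $S$ controls the sum of the step sizes.** We show that

$$\Gamma:=\sum_{t=2}^{T-1}\eta_t\lesssim S. \tag{12}$$

This is immediate if $S>T$, so assume $S\le T$. Square (10) and take expectations.

By (9), the cross term $2\eta_t\mathbb E\langle e_{t-1},A(\bar b_t+\bar H_te_{t-1})\rangle$ has absolute value $\lesssim\eta_t(s_{t-1}+1/t)$. The quadratic term is at least

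$$\eta_t^2\big(\tfrac12\mathbb E|Ab_t|^2-\mathbb E|AH_te_{t-1}|^2\big).$$

Using (11) and $\eta_t^2\lesssim\eta_t$, we find some $Q\lesssim1$ with

$$s_t-s_{t-1}\ge\eta_t^2/Q-Q\eta_t(s_{t-1}+1/t).$$

For $t<T$ put $\sigma_t=s_t+1/t$, which lies in $[1/T,T]$. Then

$$\sigma_t-\sigma_{t-1}\ge\eta_t^2/Q-(Q\eta_t+1/t)\,\sigma_{t-1}. \tag{13}$$

Let $m_t=(\sigma_t-\sigma_{t-1})/\log(\sigma_t/\sigma_{t-1})$ be the logarithmic mean, with $m_t=\sigma_t$ when the two values agree. The inequality $(1-e^{-u})/u\ge1/(1+u)$ for $u>0$ gives

$$\frac{\sigma_{t-1}}{1+2\log T}\le m_t\le\sigma_{t-1}+\sigma_t .$$

Divide (13) by $m_t$ and sum over $2\le t<T$. The left side telescopes to at most $2\log T$. Therefore

$$\sum_{t=2}^{T-1}\frac{\eta_t^2}{\sigma_{t-1}+\sigma_t}\lesssim1+\Gamma .$$

Since $\sum_{t<T}\sigma_t\lesssim S$, Cauchy–Schwarz gives $\Gamma^2\lesssim(1+\Gamma)S$. As $S\ge1$, this proves (12).

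**Step 4: weak directions hardly move.** Let $v$ be a unit eigenvector of $A$ with eigenvalue $\mu$. Let $1\le\tau<T$ satisfy $\mu\sum_{t=2}^\tau\eta_t\le1/4$. We claim that

$$\langle f^*,v\rangle^2\lesssim S/\tau+\mu^2V_\tau,\qquad V_\tau=\sum_{t=2}^\tau\eta_t^2(1+s_{t-1}). \tag{14}$$

Put $\xi_t=b_t+(H_t-I)e_{t-1}$, so that $\mathbb E|\xi_t|^2\lesssim1+s_{t-1}$. By (9) and Cauchy–Schwarz, $\mathbb E|\bar\xi_t|\lesssim\sqrt{(1+s_{t-1})/t}$.

For $t\le\tau$, the martingale $\sum_{i=2}^t\eta_i(\xi_i-\bar\xi_i)$ has second moment $\lesssim V_\tau$. Another application of Cauchy–Schwarz gives $\sum_{i=2}^t\eta_i\mathbb E|\bar\xi_i|\lesssim\sqrt{V_\tau}$. Hence

$$\mathbb E\Big|\sum_{i=2}^t\eta_i\xi_i\Big|\lesssim\sqrt{V_\tau}\qquad(t\le\tau).$$

Let $X_t=\langle e_t,v\rangle$. By (10),

$$X_t-X_1=-\mu\sum_{i=2}^t\eta_i\big(X_{i-1}+\langle\xi_i,v\rangle\big).$$

So $\Delta=\max_{t\le\tau}\mathbb E|X_t-X_1|$ satisfies $\Delta\le\frac14(\Delta+|X_1|)+Q'\mu\sqrt{V_\tau}$ for some $Q'\lesssim1$. That is,

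$$\Delta\le\tfrac13|X_1|+\tfrac43Q'\mu\sqrt{V_\tau}.$$

Some $t\le\tau$ has $s_t\le S/\tau$, which gives $|X_1|\le\Delta+\sqrt{S/\tau}$. Since $X_1=-\langle f^*,v\rangle$, the last two bounds prove (14).

**Step 5: applying the test.** Let $(v_j)$ be an orthonormal eigenbasis of $A$, with eigenvalues $\mu_j$. The functional $\Lambda$ vanishes on constants, so it is defined on $E$. When $\mu_j>0$, the vector $\sqrt{\mu_j}\,v_j$ is the image under $\Phi$ of a unit vector. Thus

$$|\Lambda(v_j)|\lesssim U,\qquad\sqrt{\mu_j}\,|\Lambda(v_j)|\lesssim1,\qquad|\Lambda(f^*)|\le\sum_{j=1}^{4n}|\Lambda(v_j)|\,|\langle f^*,v_j\rangle|. \tag{15}$$

For a general schedule there are two cases.

- If $\mu_j(\Gamma+S)\le1/4$, apply (14) with $\tau=T-1$. Since $V_\tau\lesssim\Gamma+S$, we get $|\langle f^*,v_j\rangle|\lesssim\sqrt{S/T}+\sqrt{\mu_j}$.
- Otherwise $\mu_jS\gtrsim1$ by (12). Then $|\langle f^*,v_j\rangle|\le\sqrt{\mu_j}\|w\|+2\delta\lesssim\sqrt{\mu_j}\,(\|w\|+\delta\sqrt S)$.

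Inserting these bounds in (15) proves (5).

For a constant step size $\eta$, take $\tau=\min\{T-1,\lceil1/(4\eta\mu_j)\rceil\}$, with $\tau=T-1$ if $\eta\mu_j=0$. Then $\mu_j\eta(\tau-1)\le1/4$ and $V_\tau\le\eta^2(\tau-1)S$, so $\mu_j^2V_\tau\le S/\tau$. By (12), $\eta\lesssim S/T$. Hence (14) gives

$$\langle f^*,v_j\rangle^2\lesssim\frac ST+S\eta\mu_j\lesssim\frac ST+\frac{S^2}T\mu_j .$$

Inserting this in (15) proves (6). ∎

### A.4 Proof of Theorem 6

Let $K$ be the centered ball of radius $\Omega=\sqrt{2\lambda}$ in $\mathbb R^d$. For real polynomials $P$ of total degree at most $k$, put $\|P\|_K^2=\int_KP^2d\gamma$.

**Step 1: a pointwise bound on $K$.** Kellogg's inequality (1928) states that, on a ball of radius $R'$,

$$\max\|\nabla P\|\le(k^2/R')\max|P|.$$

So $|P|$ is at least half its maximum on a part of that ball of volume at least $(R'/k^2)^d/C$. For $q\in K$, apply this to the centered ball of radius $R'=\max(1,\|q\|)\le\Omega$. The Gaussian density there is at least $e^{-\|q\|^2/2}/C$. Therefore

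$$P(q)^2\le Ck^{2d}e^{\|q\|^2/2}\|P\|_K^2\qquad(q\in K). \tag{16}$$

**Step 2: sampling.** We use the matrix Chernoff bound (Tropp, 2012). It concerns $N$ i.i.d. positive semidefinite $J\times J$ matrices with mean $I$ and norm at most $Y$. Their average has least eigenvalue at least $1/2$, except with probability $Je^{-N/(8Y)}$.

Let $\pi(q)$ be the vector of values of a $\|\cdot\|_K$-orthonormal polynomial basis. Apply the bound to the matrices $\mathbf 1_K(q_i)\pi(q_i)\pi(q_i)^\top$. Here $J\le(k+1)^d$, and (16) allows $Y=Ck^{2d}e^\lambda$. With the stated probability, every $P$ satisfies

$$\frac1N\sum_{i:\,q_i\in K}P(q_i)^2\ge\tfrac12\|P\|_K^2. \tag{17}$$

**Step 3: extrapolation.** Fix a unit vector $v\in\mathbb R^d$. The function

$$\zeta\mapsto\zeta^k\,P\Big(\frac\Omega2(\zeta+\zeta^{-1})v\Big)\,e^{-\lambda(1+\zeta^2)/4}$$

extends to an entire function. By (16), its modulus on the unit circle is at most $Ck^d\|P\|_K$. Apply the maximum principle at $\zeta=e^{-\theta}$, where $\theta\ge0$. For $q=(\Omega\cosh\theta)v$, identity (2) gives

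$$|P(q)|\,e^{-\|q\|^2/2}\le Ck^d\|P\|_K\exp\Big(\Psi-\frac k2(u-1-\log u)\Big),\qquad u=\frac{\lambda e^{2\theta}}{2k}\ge\frac{\|q\|^2}{4k}.$$

The exponential is always at most $e^\Psi$. If $\|q\|^2\ge16k$, then $u\ge4$ and $u-1-\log u\ge u/4$, so it is at most $e^{\Psi-\|q\|^2/32}$. Integrate outside $K$, and use Cauchy–Schwarz on $K$. This gives

$$\int|P|\,d\gamma\le\big(1+Ck^{2d}e^\Psi\big)\|P\|_K. \tag{18}$$

**Step 4: moment matching.** If $\|f\|_1\le B$, then $f(x)=\int e^{\mathrm iq^\top x}\psi(q)\,d\gamma(q)$ for a function $\psi$ with $|\psi|\le2B$.

By (17) and (18), the functional $P\mapsto\int P\psi\,d\gamma$ has norm at most $C(1+k^{2d}e^\Psi)$ for the empirical inner product in (17). Apply the Riesz representation theorem to its real and imaginary parts. We obtain $c_i\in\mathbb C$, equal to zero when $q_i\notin K$, with

$$\frac1N\sum_ic_iP(q_i)=\int P\psi\,d\gamma\quad(\deg P\le k),\qquad\Big(\frac1N\sum_i|c_i|^2\Big)^{1/2}\le C(1+k^{2d}e^\Psi).$$

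Set $w=N^{-1/2}(\operatorname{Re}c_i,-\operatorname{Im}c_i)_{i\le N}$. This vector has the required norm, and $f_w(x)=\operatorname{Re}\frac1N\sum_ic_ie^{\mathrm iq_i^\top x}$.

Expand $e^{\mathrm iq^\top x}$ to degree $k$. The polynomial part cancels in $f-f_w$, and the remainder has modulus at most $|q^\top x|^{k+1}/(k+1)!$. With $Z$ a standard normal variable,

$$|f(x)-f_w(x)|\le\frac{2BR^{k+1}\,\mathbb E|Z|^{k+1}+\|w\|(R\Omega)^{k+1}}{(k+1)!}.$$

Finally, $\mathbb E|Z|^{k+1}\le C^kk^{k/2}$, $\|w\|\le C^k(k/\lambda)^{k/2}$, $\Omega^{k+1}\le C^k\lambda^{k/2}$ and $(k+1)!\ge(k/e)^k$. The error is therefore at most $C^kk^{-k/2}$. ∎

### A.5 Proof of Theorem 3

For any fixed $\kappa'>0$, apply Theorem 6 with $k=k_{\kappa'}$ and $\lambda=\log N-(2d+1)\log k$. Since $N\ge(\log T)^{2d+2}$, we have

$$\frac{\log N}{2d+2}\le\lambda\le\log N.$$

Thus $\lambda=(\log T)^{\alpha+o(1)}$. As $\alpha<1$, also $1\le\lambda\le k$ for large $T$. By (3), with high probability every admissible $f^*$ has an approximant with

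$$\|w\|^2\le T^{(1-\alpha)\kappa'+o(1)},\qquad\delta^2\le T^{-\kappa'+o(1)}. \tag{19}$$

Put $\kappa=1/(3-\alpha)$, so that $\rho=1-\kappa=(2-\alpha)\kappa$.

**Part (a).** Take $\kappa'=\kappa$ and $\eta=T^{-\kappa}$. Each of the three terms in Lemma 1 is then at most $T^{\rho+o(1)}$.

**Part (b).** Apply Lemma 2 with $k=k_\kappa$ and $\lambda=\max\{\log(nN),(\log T)^\alpha\}$. By (3), with high probability its functional meets the conditions of Theorem 5, with

$$\Lambda(f^*)\ge T^{(1-\alpha)\kappa/2-o(1)},\qquad U\le T^{(2-\alpha)\kappa/2+o(1)}.$$

Fix $0<\rho'<\rho$ and suppose that some schedule has $S\le T^{\rho'}$. Then

$$U\sqrt{S/T}\le T^{(1-\alpha)\kappa/2-(\rho-\rho')/2+o(1)}. \tag{20}$$

Now use (19) with $\kappa'=\rho'/(2-\alpha)<\kappa$. It gives

$$1+\|w\|+\delta\sqrt S\le T^{(1-\alpha)\kappa'/2+o(1)}.$$

Both bounds are smaller than $\Lambda(f^*)$ by a fixed power of $T$, which contradicts (5). So $S>T^{\rho'}$ for every schedule. Taking $\rho'>\rho-\varepsilon$, the first assertion of Theorem 5 proves (b).

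**Constant step sizes.** Use (6) in place of (5). The first term is again bounded by (20). The second is $S/\sqrt T\le T^{\rho'-1/2}$, and

$$\rho'-\tfrac12<\rho-\tfrac12=(1-\alpha)\kappa/2.$$

This gives the same contradiction. Theorem 6 is not used, so neither independence nor a lower bound on $N$ is needed. ∎

### A.6 Proof of Theorem 4

**Part (a).** Since $c>\omega$, we can choose $\kappa>1/2$ and $\nu\in(2\omega,1)$ with $\kappa\nu<c$. Let $k=k_\kappa$ and $\lambda=\nu k$. For large $T$ we have $N\ge k^{2d+1}e^\lambda$, and $\Psi(k,\lambda)$ is a fixed negative multiple of $k$.

Theorem 6 gives $\|w\|\le C$ and $T\delta^2\le T^{1-\kappa+o(1)}=o(\sqrt T)$. Lemma 1 with $\eta=T^{-1/2}$ then gives $\mathcal R_T=O(\sqrt T)$.

**Part (b).** Since $c<\omega$, we can choose $\kappa\in(0,1/2)$ and $\nu\in(0,2\omega)$ with $\kappa\nu>c$. Let $k=k_\kappa$ and $\lambda=\nu k$. For large $T$ we have $\lambda\ge\log(nN)$, and $\Psi(k,\lambda)=c_0k$ for a constant $c_0>0$. Lemma 2 and (3) give

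$$\Lambda(f^*)\ge e^{c_0k-C\sqrt k}-C,\qquad U\le T^{\kappa/2+o(1)}.$$

Suppose that a constant step size has $S\le\sqrt T\,e^{c_0k/2}$. Then $U\sqrt{S/T}\le T^{\kappa/2-1/4+o(1)}\to0$, so (6) yields

$$e^{c_0k-C\sqrt k}\lesssim e^{c_0k/2}.$$

This is false for large $T$, since $k/\log\log T\to\infty$. Hence $S>\sqrt T\,e^{c_0k/2}$. The first assertion of Theorem 5 proves the claim with $c'=c_0\kappa/4$. ∎
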